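# Universality of Real Linear Recurrences for Next-Token Prediction: Sharp Regret Guarantees Without Complex Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear RNNs trained on supervised long-range tasks benefit greatly from complex eigenvalues, yet language models such as Mamba work with real ones. We show that the objective alone can account for this difference. Consider one diagonal linear RNN between an MLP that reads the last $w$ tokens and an MLP head. On length-$L$ sequences over $S$ symbols, its optimal excess log-loss per token with real eigenvalues, against an arbitrary predictor, is
$$(1+o(1))\min\{\log S,\ (\log L)/w\}.$$
The upper bound holds on every individual sequence, with linear width and logarithmic precision. In contrast, the same architecture performs at chance on a supervised delay task for every $w\le L^{o(1)}$. Our proofs replace lossless encoding by a weaker principle: a state predicts well if its updates erase little information. The guarantee extends to streams of unbounded length with a single stable real eigenvalue, and one more real layer makes all the MLPs polynomial in size.

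## 1 Introduction

State-space models (SSMs) such as S4 (Gu et al., 2022) and the LRU (Orvieto et al., 2023) alternate diagonal linear recurrences with position-wise MLPs. Orvieto et al. (2024) proved that one such block is universal: the recurrence encodes the input without loss, and the MLP processes the encoding. Their argument also explains the use of complex numbers. Decoding inverts a Vandermonde matrix, which is exponentially ill-conditioned for real eigenvalues.

They point out that this explanation does not fit language models, where real eigenvalues are effective. Following Amos et al. (2024), they attribute the difference to the learning paradigm and leave its analysis open. Gu & Dao (2023) conjectured that real eigenvalues suffice for discrete data, and Ran-Milo et al. (2024) observed that this conjecture lacks formal support.

**Results on real and complex SSMs.** The separations we know of all favor complex numbers. Ran-Milo et al. (2024) show that a real linear SSM needs exponential width or weights to copy its input. Sarrof et al. (2024) and Grazzi et al. (2025) show that restricting the spectrum obstructs state tracking, which helped motivate the complex recurrence of Mamba-3 (Lahoti et al., 2026). These results concern prescribed input-output maps. They do not determine the achievable cross-entropy when the targets are the inputs themselves.

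**Contributions.** We determine this cross-entropy, with no assumption on the data.

1. In §3.1, we show that a real recurrence fed with windows of $w$ tokens matches any predictor up to $(\log L)/w$ nats per token. The proof is elementary.
2. In §3.2, we obtain this rate on unbounded streams with a stable recurrence. Hence two real layers with $O(\epsilon^{-1}\log(L/\epsilon))$ bits of precision match any context-$L$ predictor up to $\epsilon$, for a fixed alphabet.
3. In §3.3, we give an explicit construction of polynomial size, using one additional real layer.
4. In §4, we prove that the rate is sharp, including its constant. We also show that it has no supervised counterpart, and that at logarithmic precision selectivity can improve it by at most a constant factor.

The table lists the optimal excess loss per token for one recurrent layer, up to lower-order terms.

| Eigenvalues | Encoder | Next-token prediction | Supervised delay |
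|---|---|---|---|
| complex | one token | $0$ | $0$ |
| real | linear convolution of width $w$ | $\log S$ | $\log S$ |
| real | MLP on $w$ tokens | $\min\{\log S,(\log L)/w\}$ | $\log S$ |

The longer proofs and further related work are in the appendix.

## 2 Preliminaries

Tokens $v_1,v_2,\dots$ belong to an alphabet $\Sigma$ of size $S\ge2$, and $v_k=\#$ is a padding symbol for $k\le0$. Let $L\ge2$ and $1\le w\le L$. The *window* at time $k$ is $z_k=(v_{k-w+1},\dots,v_k)$, and $s_k$ denotes its last $w-1$ tokens. Logarithms are natural unless a base is shown.

**Definition 1 (Model).** A model consists of an encoder $e$ from windows to $\mathbb C^N$ with $\|e(z)\|_\infty\le1$, a recurrence
$$x_k=\Lambda x_{k-1}+e(z_k),\qquad x_0=0,\qquad \Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_N),\quad|\lambda_i|\le1,$$
and a head $g(\cdot\mid x,z)$, which is a positive probability distribution on $\Sigma$. The model is *real* if $\Lambda$ is real. Its loss on $v\in\Sigma^T$ is
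$$\ell_g(v)=-\sum_{k=0}^{T-1}\log g(v_{k+1}\mid x_k,z_k).$$

For $w=1$ this is the architecture of Orvieto et al. (2024), with a skip connection. For $w>1$, the encoder is a short convolution followed by an MLP. There is no positional encoding.

**Definition 2 (Precision).** A model has precision $p$ if every map $x\mapsto\log g(a\mid x,z)$ is $2^p$-Lipschitz in the sup norm.

On length-$L$ inputs, storing the state with $p+O(\log L)$ bits per coordinate then changes the loss by at most $1/L$ per token. Some such restriction is needed, because real eigenvalues are lossless in exact arithmetic. Our heads are continuous and our states bounded, so MLPs approximate the heads arbitrarily well.

**Definition 3 (Regret).** Any predictor defines a distribution $f$ on $\Sigma^L$, with loss $\ell_f(v)=-\log f(v)$. Set
$$\rho(L,w,p)=\sup_f\ \inf_{\text{models}}\ \max_{v\in\Sigma^L}\ \frac{\ell_g(v)-\ell_f(v)}{L},$$
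where the infimum is over real models of precision $p$ and any width.

The predictor $f$ may be a transformer, a complex SSM, or the true law of the data.

**Lemma 1 (Heads).** *Suppose output distributions are prescribed at finitely many pairs $(x,z)$, and distinct states paired with the same $z$ are at least $\Delta$ apart. Then a head of precision $\log_2(2\log(LS)/\Delta)$ realizes them with an additional loss of at most $2/L$ per token.*

*Proof.* Mix each distribution with the uniform one, at weight $1/L$. The log-probabilities now lie in $[-\log(LS),0]$, so they are $\log(LS)/\Delta$-Lipschitz on the prescribed states. Extend each with the same constant by McShane's formula. Then apply a softmax, which at most doubles the constant. $\square$

## 3 Universality Result

Let $p_0=\log_2(2\log(LS))$.

**Theorem 1 (Universality for next-token prediction).**

*(a) For all $L,S,w$ there is an encoder of width $N=\lceil10(L+1)\log S\rceil$ such that, with $\Lambda=I$, every $f$ has a head of precision $p_0$ satisfying*
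$$\frac{\ell_g(v)-\ell_f(v)}{L}\le\min\Big\{\log S,\frac{\log L}{w}\Big\}+\frac2L\qquad\text{for all }v\in\Sigma^L.$$

*(b) Fix $S$, and let $w\le L^{o(1)}$ and $p_0\le p\le L^{o(1)}$. As $L\to\infty$,*
$$\rho(L,w,p)=(1+o(1))\min\Big\{\log S,\frac{\log L}{w}\Big\}.$$

The proof has three steps.

- Step 1: the counts of the windows seen so far suffice for prediction (§3.1.1).
- Step 2: these counts fit in a real state of linear width (§3.1.2).
- Step 3: no real spectrum does better (§4.1).

**Remark 1.** The encoder and recurrence in (a) do not depend on $f$. The state consists of $N$ integers of magnitude at most $L$. This is optimal up to a logarithmic factor: any recurrent model needs $\Omega(L\log S)$ bits to predict a random word that is written twice.

### 3.1 Real linear RNNs can predict without memorizing

#### 3.1.1 Main idea

Let $c_k=\sum_{i=1}^k\mathbf 1_{z_i}$ be the vector of window counts. It can be far from determining the input. For $v\in\Sigma^L$, let $[v]$ be the set of sequences with the same final pair $(c_L,z_L)$. We replace $f$ by its average over these classes:
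$$\bar f(v)=\frac{f([v])}{|[v]|}\ \ge\ \frac{f(v)}{|[v]|}.$$

**Proposition 1 (Symmetrization).** *The next-token distribution $\bar f(\cdot\mid v_{1:k})$ is a function of $(c_k,z_k)$. Moreover, $|[v]|\le\min\{S^L,L^{L/w}\}$.*

*Proof.* The value $\bar f(v)$ depends only on $(c_L,z_L)$. The pair $(c_k,z_k)$ determines $k$, and together with a continuation it determines $(c_L,z_L)$. Summing over continuations shows that the marginal $\bar f(v_{1:k})$ depends only on $(c_k,z_k)$. Likewise, $\bar f(v_{1:k}a)$ depends only on $(c_k,z_k)$ and $a$. Their ratio is the next-token distribution, which we take to be uniform when the marginal vanishes.

A member of $[v]$ is determined by $z_L$ and its windows at times $w,2w,\dots,\lfloor L/w\rfloor w$. Each of these lies in the support of $c_L$, which has at most $L$ elements. $\square$

Thus the total regret of $\bar f$ is at most $\log|[v]|$, the amount of information that the recurrence has erased. Each erased bit is paid for at most once over the whole sequence. A supervised task has no such protection, since its labels can ask for the same erased bit many times.

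#### 3.1.2 The counts can be compressed

The following is a one-sided form of the Johnson–Lindenstrauss (1984) lemma.

**Lemma 2.** *Let $\mathcal C\subset\mathbb R^D$ be finite and $N\ge10\log|\mathcal C|$. Some $B\in\{\pm1\}^{N\times D}$ satisfies $\|B(c-c')\|_\infty\ge\frac12\|c-c'\|_2$ for all $c,c'\in\mathcal C$.*

*Proof.* For a random sign row $b$ and a unit vector $u$, we have $\mathbb E\langle b,u\rangle^2=1$ and $\mathbb E\langle b,u\rangle^4\le3$. By Paley–Zygmund, $|\langle b,u\rangle|\ge1/2$ with probability at least $3/16$. The union bound over pairs is $\frac12|\mathcal C|^2(13/16)^N<1$. $\square$

*Proof of Theorem 1(a).* Apply Lemma 2 to the count vectors of all prefixes, of which there are at most $S^{L+1}$. Let $e(z)=B\mathbf 1_z$ and $\Lambda=I$. Then $x_k=Bc_k$ is an integer vector that determines $c_k$. By Proposition 1, $\bar f(\cdot\mid v_{1:k})$ is a function of $(x_k,z_k)$. Apply Lemma 1 with $\Delta=1$. $\square$

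#### 3.1.3 Comparison with short-memory prediction

Sharan et al. (2018) prove that a window of length $I/\epsilon$ gives average KL error $\epsilon$, where $I$ is the mutual information between past and future. They also show that this length is necessary. For data that involve copying, $I$ can be of order $L$. Theorem 1 shows that adding one real recurrence reduces the required window to $(\log L)/\epsilon$, whatever the value of $I$.

### 3.2 Streams of unbounded length

The construction above uses exact counters that start at a known time. Neither feature is essential. A *context-$L$ predictor* is a map $f(\cdot\mid v_{k-L+1},\dots,v_k)$ applied at every time $k$. We write $\ell_f$ for its total log-loss.

**Theorem 2 (Stable recurrences).** *Let $\epsilon\in(0,1/2]$ and $\Lambda=(1-1/L)I$. There is an encoder of width $O(L\log S\,\log(L/\epsilon))$ such that every context-$L$ predictor $f$ has a head of precision $O(\epsilon^{-1}\log S\,\log(LS/\epsilon))$ satisfying*
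$$\limsup_{T\to\infty}\ \max_{v\in\Sigma^T}\ \frac{\ell_g(v)-\ell_f(v)}{T}\le\frac{\log L}{w}+\epsilon.$$

Symmetrization no longer applies, because a stable recurrence at finite precision erases information at every step. We must show that it erases almost nothing except the distant past. To do so, we observe the state through noise that contracts at the same rate as the recurrence. This yields an exact balance between prediction loss, stored information and erased information, equation (1) of Appendix B. Averaging over noise levels bounds the prediction loss on every stationary source. A minimax argument then gives one head for all sequences.

The window itself can be supplied by a real recurrence.

**Corollary 1 (Two real layers).** *Suppose $\lceil\epsilon^{-1}\log L\rceil\le L$. Two stacked real layers with skip connections, reading one token at a time, achieve long-run regret at most $2\epsilon$ against any context-$L$ predictor. They use $O(\epsilon^{-1}\log S\,\log(LS/\epsilon))$ bits per coordinate.*

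*Proof.* Let $w=\lceil\epsilon^{-1}\log L\rceil$. Embed the tokens as $1/S,2/S,\dots,1$, and run a scalar recurrence with eigenvalue $1/(4S)$. If the most recent difference between two pasts is at lag $\tau<w$, their states differ by at least
$$(4S)^{-\tau}\Big(\frac1S-\frac1{4S-1}\Big)\ge(4S)^{-w}.$$
So an MLP can read $z_k$ from $O(w\log S)$ bits of this state. Apply Theorem 2 to the second layer. $\square$

### 3.3 MLPs of polynomial size

The heads above may be very large even when $f$ is a small network. One more layer removes this defect.

**Theorem 3 (Explicit construction).** *Let $\epsilon\in(0,1/2]$. For some $M=O(\epsilon^{-1}L\log S\,\log^2(LS/\epsilon))$ and every context-$L$ predictor $f$, there is a network with a window encoder, two real layers and skip connections such that*
$$\ell_g(v)-\ell_f(v)\le T\Big(\frac{\log(M+1)}{w}+\epsilon\Big)+\epsilon M\qquad\text{for all }T\text{ and }v\in\Sigma^T.$$
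*Its only eigenvalues are $\exp(-1/L)$ and $\exp(-1/M)$, and its states use $O(\log(LS/\epsilon))$ bits per coordinate. Its width and its position-wise ReLU networks have size $\mathrm{poly}(L,S,1/\epsilon)$, apart from one copy of $f$.*

The proof, in Appendix C, distinguishes two cases at each time.

- Some window occurred a while ago and has not recurred. Its trace then decays undisturbed, and the logarithm of the trace is a clock. The second layer uses this clock to store each token at its own address, and the head runs $f$ on the exact context.
- No such window exists. The recent past then contains few distinct windows, and an in-context $n$-gram estimator already has small loss.

## 4 Discussion

### 4.1 The role of complex numbers

We first recall the complex construction of Orvieto et al. (2024). Take $w=1$, embed the tokens as $1/S,\dots,1$, and let the eigenvalues be the $L$-th roots of unity. The state is the discrete Fourier transform of the reversed, zero-padded prefix. By Parseval's identity, distinct prefixes give states at least $1/S$ apart. By Lemma 1, this model realizes any predictor, for any labels, with excess loss at most $2/L$ per token.

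For real eigenvalues, the answer depends on the objective.

**Theorem 4 (Limits of real recurrences).** *Fix $S$, and let $w,p\le L^{o(1)}$. For each statement below there is a distribution on $\Sigma^L$ on which it holds in expectation, for every real model of precision $p$ and any width.*

*(a) The regret per token against the true law is at least $(1-o(1))\min\{\log S,(\log L)/w\}$.*

*(b) If the encoder is additive, $e(z)=\sum_{i=1}^we_i(z^{(i)})$ where $z^{(i)}$ is the $i$-th token of $z$, then this regret is at least $(1-o(1))\log S$.*

*(c) If the head must instead output the label $v_{k-P}$ at the times $P<k\le L$, where $P=w\lceil\sqrt L\rceil$, then its average log-loss is at least $(1-o(1))\log S$.*

*The bound in (a) also holds for the long-run regret against context-$L$ predictors, provided all $|\lambda_i|\le1-2^{-p}$.*

The proof is in Appendix D. Part (a) completes Theorem 1. It also shows that the rate of Theorem 2 is sharp, by taking $\epsilon=1/w$ there.

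For a concrete comparison, take $w=\lceil\log^2L\rceil$. The real architecture then has next-token regret $O(1/\log L)$ on all data. Yet on the supervised task (c) it is asymptotically no better than guessing.

### 4.2 The role of selectivity

Call a real model *selective* if $\Lambda$ is replaced by a diagonal matrix $\Lambda(z_k)$ with entries in $[-1,1]$. Our upper bounds do not use such gates. At logarithmic precision, they cannot change the order of the regret.

**Proposition 2.** *Fix $S$ and $C_0>0$, and let $w\le L^{o(1)}$ and $p\le C_0\log L$. For large $L$, there is a distribution on $\Sigma^L$ on which every selective real model has expected regret per token at least $c\min\{\log S,(\log L)/w\}$. Here $c>0$ depends only on $C_0$.*

### 4.3 Which data are easy?

Proposition 1 also gives a bound for each sequence. Let $\hat H_w(v)$ be the empirical entropy of a token given its $w-1$ predecessors, computed within $v$ itself. The Markov chain with these empirical transitions gives every member of $[v]$ probability $\exp(-L\hat H_w(v))$. Hence the model of Theorem 1(a) has regret per token at most $\hat H_w(v)+2/L$.

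This quantity vanishes if no context of $w-1$ tokens repeats. It is large when a few local patterns recur in an irregular order. This is consistent with the suggestion of Gu & Dao (2023) that text and audio behave differently, although we have not measured it on either.

## 5 Conclusion

Lossless encoding suffices for universality, but next-token prediction needs much less. A real recurrence on short windows may lose the order of the past, and its regret is bounded by the information it loses. This gives the exact asymptotic cost of giving up complex eigenvalues in one recurrent layer. The cost vanishes for next-token prediction once $w\gg\log L$, and it stays maximal for supervised learning.

**Future work.** Our results concern expressivity and say nothing about training. They control average loss, so they do not guarantee the recall of any particular token. The lower bounds cover one recurrent layer. We do not know the optimal constant for selective models, or whether one recurrent layer admits polynomial-size heads.

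# Appendix

## A Related Works

**Prediction with limited memory.** Feder et al. (1992) show that Markov predictors of growing order match finite-state predictors on individual sequences. Akman et al. (2026) study when finite windows are nearly sufficient. Song (2026) finds the state dimension needed to forecast specific long-memory processes. Here the benchmark is arbitrary and may depend on a context exponentially longer than the window.

**Counting in sequence models.** Bondaschi et al. (2025) show that a convolution and a recurrence let Mamba compute Laplace smoothing on Markov chains. Theorem 1 shows that the same kind of statistic suffices when the data are not Markov. Jelassi et al. (2024) use $n$-gram hashing for copying in transformers. For state tracking with diagonal SSMs, see also Shakerinava et al. (2026).

**Origins of the techniques.** The classes $[v]$ are Markov types (Whittle, 1955), and $\bar f$ is partially exchangeable in the sense of Diaconis & Freedman (1980). The link between prediction and irreversibility appears in Still et al. (2012). Telescoping entropy across scales is standard for self-similar measures (Feng & Hu, 2009; Hochman, 2014).

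Appendix C uses the sketch of Cormode & Muthukrishnan (2005), and the idea that decaying traces encode time (Shankar & Howard, 2012). Lemma 4 is a version of the known low numerical rank of real exponentials (Beckermann & Townsend, 2017; Hazan et al., 2017). Lemma 5 is the usual state-bottleneck argument (cf. Jelassi et al., 2024; Chen et al., 2025).

## B Proof for Stable Recurrences

We prove Theorem 2 with $12\epsilon$ in place of $\epsilon$; rescaling gives the statement. Let $\lambda=1-1/L$. Until the last step, we work with two-sided sequences $v\in\Sigma^{\mathbb Z}$ and the decayed counts
$$c_k=\sum_{\tau\ge0}\lambda^\tau\mathbf 1_{z_{k-\tau}},\qquad\|c_k\|_1=L.$$

### B.1 The encoder

Set $\Delta=(\epsilon/(13L))^2$ and $n=\lceil L\log(L/\Delta)\rceil$. Then $L\lambda^n\le\Delta$ and $13\Delta\sqrt n\le\epsilon$.

Let $\bar c$ be the sum defining $c_0$, truncated to $\tau<n$. It has at most $n$ nonzero entries, and it ranges over a set $\mathcal C$ of at most $S^{n+w}$ vectors. Take $B$ from Lemma 2 with $N=\lceil10(n+w)\log S\rceil$. Let $e(z)=B\mathbf 1_z$, so that $x_k=Bc_k$.

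Suppose $\|y-x_0\|_\infty\le\Delta$. Choose the first $\hat c\in\mathcal C$, in a fixed order, with $\|B\hat c-y\|_\infty\le2\Delta$. One exists, since $\bar c$ qualifies. Lemma 2 gives $\|\hat c-\bar c\|_2\le8\Delta$, and therefore
$$\|\hat c-c_0\|_1\le8\Delta\sqrt{2n}+\Delta\le\epsilon.$$

### B.2 The information balance

Let $v$ have a stationary law $\mu$. Let $U\in\mathbb R^N$ be independent of $v$, with density $2^{-N}\exp(-\|u\|_1)$. Put $Y_k^\delta=x_k+\delta U$, and define
$$I(\delta)=I(v;Y_0^\delta,s_0),\qquad H^+(\delta)=H(v_1\mid Y_0^\delta,s_0),\qquad H^-(\delta)=H(v_{1-w}\mid Y_0^\delta,s_0).$$
Here $H^+$ is the uncertainty about the next token, and $H^-$ is the uncertainty about the oldest token of $z_0$. All three quantities are finite, because $x_0$ is bounded.

We have $Y_1^{\lambda\delta}=\lambda Y_0^\delta+e(z_1)$. So the pairs $(Y_0^\delta,z_1)$ and $(Y_1^{\lambda\delta},z_1)$ determine each other, and they carry the same information about $v$. Expand the first using $z_1=(s_0,v_1)$, and the second using $z_1=(v_{2-w},s_1)$. The chain rule and stationarity give
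$$I(\delta)+H^+(\delta)=I(\lambda\delta)+H^-(\lambda\delta).\tag{1}$$

Set $\delta_0=\epsilon^2\Delta/(NS)$ and $\delta_j=\lambda^j\delta_0$.

**Lemma 3 (Little is erased).** *For $\delta\le\delta_0$, we have $H^-(\delta)\le(\log L)/w+6\epsilon$.*

*Proof.* For a word $y$ of length $j\le w$, let
$$c_k^j(y)=\sum_{\tau\ge0}\lambda^\tau\,\mathbf 1[\text{the $j$ tokens ending at time $k-\tau$ spell }y].$$
Let $a_j=\mathbb E\log c_k^j(v_{k-j+1:k})$, which does not depend on $k$. Then $a_0=\log L$ and $a_w\ge0$. So some $j\in\{1,\dots,w\}$ has $a_{j-1}-a_j\le(\log L)/w$.

Put $k=j-w$. Summing $c_0$ over the last $w-j$ letters of its argument gives $c_k^j$. Summing further over the first letter gives $c_k^{j-1}$. Let $y$ be the first $j-1$ tokens of $s_0$. Then
$$r(a)=c_k^j(ay)/c_k^{j-1}(y)$$
is a distribution computed from $(c_0,s_0)$, and $\mathbb E[-\log r(v_{1-w})]=a_{j-1}-a_j$.

At $a=v_{1-w}$, both the numerator and the denominator are at least $1$. On the event $\|\delta U\|_\infty\le\Delta$, the vector $\hat c$ decoded from $Y_0^\delta$ gives each of them to within $\epsilon$. Using $\hat c$ therefore increases the loss by at most $\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon$.

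This event is independent of $v$. By Markov's inequality, it fails with probability at most $N\delta/\Delta\le\epsilon^2/S$. Its indicator has entropy at most $2\epsilon$, and the failure case contributes at most $\epsilon$ to the conditional entropy. $\square$

### B.3 Averaging over noise levels

Let $h=H(v_1\mid v_{1-L:0})\le\log S$, and set
$$n_1=\lceil L\log(NL/\delta_0)\rceil,\qquad J=\big\lceil\epsilon^{-1}\big((n_1+2L)\log S+1\big)\big\rceil.$$

Let $W$ consist of the $J+n_1+w$ tokens ending at time $0$. By the chain rule,
$$H(W)\le Jh+(n_1+2L)\log S.$$
Also, $W$ determines $s_0$, and it determines $x_0$ to within $L\lambda^{J+n_1}$ in the sup norm. Shifting the law of $\delta U$ by a vector $u$ costs at most $N\|u\|_\infty/\delta$ in KL divergence. Hence
$$I(v;Y_0^{\delta_J}\mid W)\le NL\lambda^{J+n_1}/\delta_J\le1.$$
Together, these bounds give $I(\delta_J)\le J(h+\epsilon)$.

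Sum (1) over $\delta=\delta_0,\dots,\delta_{J-1}$, and use $I(\delta_0)\ge0$ and Lemma 3. We obtain a level $\delta\ge\delta_J$ with
$$H^+(\delta)\le h+(\log L)/w+7\epsilon.$$

Let $\Pi(a\mid y,s)$ be the conditional law of $v_1$ given $Y_0^\delta=y$ and $s_0=s$. Take it to be uniform if $s$ has probability zero. Define
$$g(a\mid x,z)=(1-\epsilon)\,\mathbb E_U\,\Pi(a\mid x+\delta U,s)+\epsilon/S,$$
where $s$ consists of the last $w-1$ tokens of $z$. By Jensen's inequality, the expected loss of $g$ is at most $H^+(\delta)+2\epsilon$.

Moving $x$ to $x'$ changes the density of $x+\delta U$ by a factor of at most $\exp(N\|x-x'\|_\infty/\delta)$. So $g$ has precision $p:=\log_2(N/\delta_J)$. This value does not depend on $\mu$. Since $\lambda^L\ge1/4$, it is $O(\epsilon^{-1}\log S\,\log(LS/\epsilon))$.

### B.4 One head for all sequences

Replace $f$ by $f'=(1-\epsilon)f+\epsilon/S$, which increases its loss by at most $2\epsilon$ per token. The function
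$$\Phi_g(v)=-\log g(v_1\mid x_0,z_0)+\log f'(v_1\mid v_{1-L:0})$$
is continuous on $\Sigma^{\mathbb Z}$ and convex in $g$. The expected loss of $f'$ is at least $h$. So §B.3 shows that $\inf_g\mathbb E_\mu\Phi_g\le(\log L)/w+9\epsilon$ for every stationary $\mu$, where $g$ ranges over heads of precision $p$.

These heads form a convex set, because mixtures preserve the ratio bound in Definition 2. Stationary laws form a weakly compact convex set. The minimax theorem of Fan (1953) allows us to exchange the maximum and the infimum when the function is continuous and concave in a compact convex variable, and convex in the other. Thus a single $g$ satisfies
$$\mathbb E_\mu\Phi_g\le(\log L)/w+10\epsilon\qquad\text{for all stationary }\mu.$$

Now take any sequences $v^{(T)}\in\Sigma^T$, and extend each arbitrarily to $\Sigma^{\mathbb Z}$. Every weak limit point of the empirical measures of their first $T$ shifts is stationary. So the averages of $\Phi_g$ along these shifts have limit superior at most $(\log L)/w+10\epsilon$.

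Finally, on padded windows set $e=0$ and let $g$ be uniform. For $k\ge w$, the run started from zero differs from the two-sided run by at most $L\lambda^{k-w}$. This discrepancy and the first $L$ steps add a total regret that is bounded independently of $T$. Returning from $f'$ to $f$ completes the proof. $\square$

## C Proof of the Explicit Construction

Set $\lambda=\exp(-1/M)$ and $\nu=\exp(-1/L)$, and let
$$D=\lceil L\log(10L)\rceil,\qquad\theta=\nu^D,\qquad K=\lceil L\log(4L/\theta)\rceil+1=O(L\log L).$$
Choose an integer $M$ of the order stated in Theorem 3 such that
$$\log(M+1)+3(K+1)(1+\log M)\log S\le\epsilon M/2.\tag{2}$$

Let $\gamma=\epsilon/(20S)$. Let $q$ be the least prime above $\max\{S,\,wK,\,w(M+1)/\gamma\}$. Identify $\Sigma\cup\{\#\}$ with distinct elements of $\mathbb F_q$, and hash words by $h_t(y)=\sum_iy_it^{i-1}$ for $t\in\mathbb F_q$. Two distinct words of the same length $j\le w$ collide for fewer than $w$ values of $t$.

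**First layer.** For each $j\le w$ and $t,b\in\mathbb F_q$, one coordinate with eigenvalue $\lambda$ receives the input $\mathbf 1[h_t(v_{k-j+1:k})=b]$.

For $j=w$, call $\kappa=(t,b)$ a *bucket*, and say that it is *hit* when its input is $1$. Denote its coordinate by $\alpha_k(\kappa)$. Add a second coordinate $\beta_k(\kappa)$ with the same input and eigenvalue $\nu$. The *phase* of the bucket is $\phi_k(\kappa)=-M\log\alpha_k(\kappa)$.

**Second layer.** Use one coordinate with eigenvalue $\nu$ for each triple $(\kappa,m,a)$. Here $a\in\Sigma$, and $m$ is a half-integer or integer with $|m|\le M\log(M+1)+2M+1$. The input at time $k$ is $1$ if $v_k=a$ and the computed phase of $\kappa$ is within $1/2$ of $m$. Otherwise it is $0$.

**Rounding.** Rounding errors accumulate by a factor of at most $M+1$. So $O(\log(LS/\epsilon))$ bits give every state to within $\min\{\gamma,\theta/4,1/(1000M)\}$. They also give each phase to within $1/16$ whenever $\alpha_k(\kappa)\ge\exp(-2)$.

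The head calls a bucket *valid* if its computed values satisfy $\beta_k\le\theta/2$ and $\alpha_k\ge1/5$.

**Case 1: some bucket $\kappa$ is valid.** Then $\beta_k(\kappa)\le\theta$, so $\kappa$ was not hit during $(k-D,k]$. Also $\alpha_k(\kappa)\ge\exp(-2)$. Hence
$$\phi_{k-\tau}(\kappa)=\phi_k(\kappa)-\tau\qquad(0\le\tau\le D),$$
and all these phases were computed to within $1/16$.

To read the token at lag $\tau<L$, choose the address $m$ nearest to the computed value of $\phi_k(\kappa)-\tau$. It is within $5/16$ of the true value. So among the times in $[k-D,k]$, exactly $k-\tau$ wrote to this address. That write has weight $\nu^\tau>1/3$. Earlier writes have total weight at most $L\theta\le1/10$.

Thresholding the coordinates $(\kappa,m,a)$ at $1/5$ therefore reveals $v_{k-\tau}$. The head recovers the last $L$ tokens and outputs $f$, incurring no regret.

**Case 2: no bucket is valid.** We claim that the windows at positive times in $[k-M,k]$ take at most $K$ distinct values. Otherwise, one of them, $z$, is absent from the last $K$ steps. Since $q>wK$, some $h_t$ separates $z$ from all windows of those steps. The bucket $(t,h_t(z))$ then has $\beta_k\le L\nu^{K-1}\le\theta/4$ and $\alpha_k\ge\lambda^M>1/3$. It is therefore valid, a contradiction.

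In this case the head uses an $n$-gram estimator. For $0\le j\le w$, define
$$c_k^j(y)=\sum_{i=0}^k\lambda^{k-i}\mathbf 1[v_{i-j+1:i}=y],\qquad a_k^j=\log c_k^j(v_{k-j+1:k})\in[0,\log(M+1)].$$
For $j\ge1$, let $y$ be the last $j-1$ tokens at time $k$, and put
$$r_k^j(a)=\frac{1/S+\lambda c_k^j(ya)}{\exp(a_k^{j-1})},\qquad r_k=\frac1w\sum_{j=1}^wr_k^j.$$
The numerators of $r_k^j$ sum to its denominator, so these are distributions.

The head estimates each $c_k^j(ya)$ by the minimum over $t$ of the first-layer coordinate $(j,t,h_t(ya))$. Averaging over $t$ shows that collisions add at most $w(M+1)/q\le\gamma$. The head then normalizes the estimated numerators. Estimation and output rounding together cost at most $\epsilon/2$ per token relative to $r_k$.

**Loss of the estimator.** At $a=v_{k+1}$, the numerator of $r_k^j$ equals $c-1+1/S$, where $c=\exp(a_{k+1}^j)\ge1$. By concavity of the logarithm, this is at least $c\,S^{-1/c}$. Also $c\ge c_{k+1}^w(z_{k+1})$.

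Let $A_k=\frac1w\sum_{j=1}^wa_k^j$. Jensen's inequality gives
$$-\log r_k(v_{k+1})\le A_k-A_{k+1}+\frac{\log(M+1)}{w}+\frac{\log S}{c_{k+1}^w(z_{k+1})}.\tag{3}$$

**Total regret.** Cut time into segments of length $M$. Consider a segment that starts at $k_0$, and let $k_1$ be its last time in Case 2, if there is one. All log-losses are nonnegative. So, apart from the $\epsilon/2$ terms, the regret in this segment is at most the sum of (3) over $k_0\le k\le k_1$.

The terms $A_k$ telescope to at most $\log(M+1)$. By the claim in Case 2, the windows $z_{k_0+1},\dots,z_{k_1+1}$ take at most $K+1$ values. The $i$-th occurrence of a window in this range has decayed count at least $i/3$. So the last terms of (3) sum to at most $3(K+1)(1+\log M)\log S$. Applying (2) to each of the at most $T/M+1$ segments gives the stated regret.

All the position-wise maps are polynomial-time computations on fixed-point numbers, apart from the call to $f$. They therefore have polynomial-size Boolean circuits, which ReLU networks simulate with polynomial overhead. $\square$

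## D Proofs of the Lower Bounds

### D.1 Two lemmas

For a statistic $Z$, write $|Z|$ for the number of values it can take.

**Lemma 4 (Real exponentials carry few bits).** *Let $n\ge2$ and $\delta\in(0,1)$. Consider polynomials $F(\lambda)=\sum_{\tau<n}\varphi_\tau\lambda^\tau$ with $\varphi_\tau\in[-1,1]$. There is a statistic $Z(F)$ with $\log|Z|=O(\log^3(n/\delta))$ that determines $F$ on $[-1,1]$ to within $\delta$.*

*Proof.* On the complex disc of radius $\varrho=1+1/n$, we have $|F|\le3n$. Use the centers $c=\pm\varrho(1-2^{-i})$ with radii $r=\varrho2^{-i}$, for $0\le i\le\lceil\log_2(n+1)\rceil$. The intervals $[c-r/2,c+r/2]$ cover $[-1,1]$.

By Cauchy's estimate, $F(c+r\zeta)=\sum_jb_j\zeta^j$ with real coefficients $|b_j|\le3n$. Record the first $\lceil\log_2(12n/\delta)\rceil$ coefficients, each to within $\delta/4$. For $|\zeta|\le1/2$, truncation and rounding each contribute an error of at most $\delta/2$. $\square$

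**Lemma 5 (Periodic sources).** *Let $\xi$ be a random word of length $P\ge w$, and let the input be $\xi\xi\xi\cdots$. Suppose a statistic $Z(\xi)$ determines the last $w$ tokens of $\xi$, and determines $x_{iP}$ to within $2^{-p}/L$. Then the expected loss on period $i+1$ is at least $H(\xi)-\log|Z|-P/L$. This also holds for selective models.*

*Proof.* Restart the model at time $iP$ from the estimate of $x_{iP}$. The transitions are nonexpansive, so the loss changes by at most $1/L$ per token. The restarted model defines a conditional distribution for $\xi$ given $Z$. Its expected loss is therefore at least $H(\xi\mid Z)\ge H(\xi)-\log|Z|$. $\square$

The true law of this source has total expected loss at most $H(\xi)$. Suppose that $P=o(L)$ and that, for each $i$, such a statistic exists with $\log|Z|=o(H(\xi))$. Then the expected regret per token is at least
$$(1-o(1))\,H(\xi)/P-1/L.\tag{4}$$
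The same holds on streams, against the context-$L$ predictor that copies the token from $P$ steps earlier.

### D.2 Proof of Theorem 4

**A statistic for periodic sources.** Suppose that on all unpadded windows of the source,
$$e(z)=\sum_{j=1}^K\varphi_j(z)\,b_j,\qquad\varphi_j(z)\in\{0,1\},\quad\|b_j\|_\infty\le2,\quad K\le L.$$
Let $z_1^\circ,\dots,z_P^\circ$ be the cyclic windows of $\xi$, and put $F_j(\lambda)=\sum_{\tau<P}\varphi_j(z^\circ_{P-\tau})\lambda^\tau$. Then
$$x_{iP}=\Big(\sum_{i'<i}\Lambda^{i'P}\Big)\sum_{j=1}^KF_j(\Lambda)\,b_j+\sum_{k=1}^{w-1}\Lambda^{iP-k}\big(e(z_k)-e(z_k^\circ)\big).$$

The last sum is determined by the first and last $w$ tokens of $\xi$. The first factor has norm at most $L$ on length-$L$ inputs, and at most $2^p$ on streams.

Let $Z$ record those $2w$ tokens, together with the statistic of Lemma 4 for each $F_j$ at accuracy $\delta=4^{-p}L^{-3}/2$. Then $Z$ satisfies the hypothesis of Lemma 5, and
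$$\log|Z|=O\big(K(p+\log L)^3+w\big)\le K\,L^{o(1)}.\tag{5}$$

**Part (a).** Fix $\eta\in(0,1/4)$, and set
$$h=\min\Big\{\log S,\ (1-2\eta)\frac{\log L}{w}\Big\},\qquad m=\Big\lceil\frac{\sqrt{\log L}}{h}\Big\rceil,\qquad R=\lfloor\exp(hm)\rfloor\le S^m.$$
Then $m=L^{o(1)}$ and $hm=\sqrt{\log L}+O(1)$, so $\log R=(1-o(1))hm$.

Choose $R$ distinct codewords in $\Sigma^m$. Let $\xi$ consist of $\lceil L^{1-\eta}\rceil$ independent uniform codewords. Thus
$$P=o(L),\qquad H(\xi)\ge L^{1-\eta},\qquad H(\xi)/P=(1-o(1))h.$$

A window is determined by its offset and by at most $w/m+2$ codewords. So the number of possible windows is
$$K\le mR^{w/m+2}\le m\exp(hw+2hm)\le L^{1-2\eta+o(1)}.$$
Use their indicators as the functions $\varphi_j$. By (5), $\log|Z|=o(H(\xi))$, so (4) gives regret at least $(1-o(1))h$. Let $\eta$ tend to zero slowly.

**Part (b).** Fix a reference window. An additive encoder equals its value there plus one correction for each position, and each correction has norm at most $2$. So we may take $K=wS+1$. Let $\xi$ be uniform on $\Sigma^{\lceil\sqrt L\rceil}$, and apply (5) and (4).

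**Part (c).** Draw independent uniform letters and repeat each $w$ times. At most $2wS^2$ windows can occur, including padded ones.

Fix $i\ge1$, and apply Lemma 4 to the polynomial $\sum_{\tau<iP}\mathbf 1[z_{iP-\tau}=z]\lambda^\tau$ for each window $z$. Together with the letter $v_{iP}$, this gives a statistic $Z$ of $v_{1:iP}$ with $\log|Z|\le L^{o(1)}$ that determines $x_{iP}$ to within $2^{-p}/L$.

Restart the model from this estimate. Its outputs during $(iP,(i+1)P]$ depend only on $Z$ and on the new letters $V$. The labels in this segment are the $n=\lceil\sqrt L\rceil$ letters $\xi_1,\dots,\xi_n$ of the previous segment, each requested $w$ times. Since $V$ is independent of $(\xi,Z)$, the average loss is at least
$$\frac1n\sum_{j=1}^nH(\xi_j\mid Z,V)-\frac1L\ \ge\ \frac{H(\xi\mid Z)}{n}-\frac1L\ \ge\ \log S-\frac{\log|Z|}{n}-\frac1L.$$
This is $(1-o(1))\log S$, and complete segments cover a $1-o(1)$ fraction of the times. $\square$

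### D.3 Proof of Proposition 2

**The source.** Let $d=4(\lceil C_0\rceil+4)$ and $R=\min\{S^w,\lfloor L^{1/(8d)}\rfloor\}$. Fix a token $0\in\Sigma$ and $R$ distinct words $y\in\Sigma^w$.

The *unit* of $y$ is $y\,0^w\,y\,0^w$. A *block* lists all $R$ units in some order $\pi$. Let $\xi$ consist of $n=\lceil\sqrt L\rceil$ blocks with independent uniform orders $\pi_1,\dots,\pi_n$. Then $P=4wRn=o(L)$ and $H(\xi)=n\log R!$. Since $R!\ge R^{R/2}$, we get
$$H(\xi)/P\ge(\log R)/(8w).$$
This has the claimed order. By (4), it remains to construct a statistic $Z$ for Lemma 5 with $\log|Z|=o(H(\xi))$.

**Dynamics of one coordinate.** When preceded by $0^w$, the unit of $y$ acts as $x\mapsto a_yx+b_y$, with $|b_y|\le4w$. Its two halves apply the same affine map, so $a_y$ is a square and lies in $[0,1]$. A block therefore acts as $x\mapsto\alpha x+\beta(\pi)$, where
$$\alpha=\prod_ya_y,\qquad\beta(\pi)=\sum_yb_y\prod_{y'\text{ after }y}a_{y'}.$$
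The factor $\alpha$ does not depend on $\pi$. So this coordinate of $x_{iP}$ equals $\big(\sum_{i'<i}\alpha^{i'n}\big)G$, where
$$G=\sum_{\tau<n}\alpha^\tau\beta(\pi_{n-\tau}),$$
plus a padding correction determined by the first unit. It suffices to determine $G$ to within $\delta=L^{-C_0-2}$. Let $Z$ record the first unit and the two items below. The last $w$ tokens of $\xi$ are always $0^w$.

**Fast coordinates.** Suppose $\alpha\le\exp(-L^{-1/4})$. The terms of $G$ with $\tau\ge L^{1/3}$ total at most $L\exp(-L^{1/12})\le\delta$. So it suffices to record the last $\lceil L^{1/3}\rceil$ blocks, which costs $o(H(\xi))$.

**Slow coordinates.** Otherwise, $\sum_y(1-a_y)\le-\log\alpha\le L^{-1/4}$. Expand each product in $\beta(\pi)$ in the variables $1-a_{y'}$. Discarding the terms of degree at least $d$ changes $G$ by at most $2L^{1-d/4}\le\delta/2$.

What remains of $\beta(\pi)$ is a linear combination, with coefficients of modulus at most $4w$, of the indicators
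$$\varphi_{y,Y}(\pi)=\mathbf 1[\text{every word of }Y\text{ comes after }y],\qquad|Y|<d.$$
There are $K\le dR^d\le dL^{1/8}$ of these. For each one, record the statistic of Lemma 4 for $\sum_{\tau<n}\varphi_{y,Y}(\pi_{n-\tau})\lambda^\tau$ at accuracy $\delta/(8wK)$.

This determines $G$ to within $\delta$ for all slow coordinates at once. The cost is $O(K\log^3L)=o(H(\xi))$. $\square$
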